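\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{consequence}{Consequence}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\diag}{{\mathrm{diag}}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title{Bruhat decomposition without denominators in commutative domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bruhat decomposition without denominators}
\institute{}
\maketitle

\begin{abstract}
We ask when a matrix over a commutative domain $R$ has a Bruhat decomposition
with no denominators. For every nonzero $t\in R$ this question encodes arbitrary
polynomial systems over $R/tR$, so it is undecidable over $\ZZ[t]$. For integer
matrices whose Bruhat permutation avoids a fixed pattern $\sigma$, it is solvable
in polynomial time if $\sigma$ is contained in $45312$, and it is NP-complete for
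every other $\sigma$.
\end{abstract}

\section{Introduction}

Every matrix $A$ of rank $r$ over a commutative domain $R$ can be written as
$$
A=LDU, \eqno(1)
$$
where $L$ and $U$ are nonsingular lower and upper triangular matrices over $R$,
and $D$ has $r$ nonzero entries $d_1^{-1},\ldots,d_r^{-1}$, $d_p\in R$, in distinct
rows and columns. We call (1) a Bruhat decomposition in $R$ and the elements $d_p$
its denominators. Reversing the order of the rows gives the usual form with two
upper triangular factors. Over a field, the decomposition of singular matrices is
due to Grigoriev \cite{Gr}.

In \cite{Ma13} and \cite{Ma20} Malaschonok gave block recursive algorithms for (1).
His denominators are products of two minors of $A$, as in fraction-free
elimination \cite{Ba,ZJ}. In \cite{MJK} Middeke, Jeffrey and Koutschan studied the
common factors that can be cancelled from the result of such an elimination. When
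the leading minors of orders $1,\ldots,r$ are nonzero, cancellation is the only way
to reduce the denominators. Otherwise the factors in (1) may depend on many more
parameters. We ask how small these parameters can make the denominators, and in
particular when all $d_p$ can be made equal to $1$. A decomposition with all $d_p=1$
is called {\em integral}.

In \cite{DPS} Dumas, Pernet and Sultan determined which pivoting rules reveal the
positions of the nonzero entries of $D$. In \cite{OPV} Onn, Prasad and Vaserstein
studied the double cosets of the triangular group over a local principal ideal
ring, and observed that their classification contains a wild problem. There the
triangular factors are invertible over the ring, while in (1) they are only
nonsingular. We know of no earlier work that minimizes the denominators over all
decompositions (1).

In this paper we prove the following results. The Bruhat permutation of $A$ is the
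permutation formed by the nonzero entries of $D$.

\begin{enumerate}
\item From a polynomial system over $R$ and a nonzero $t\in R$ one can construct a
matrix which has an integral decomposition if and only if the system is solvable in
$R/tR$ (Theorem~\ref{main}). Hence the existence of an integral decomposition is
undecidable over $\ZZ[t]$. Over $\QQ[t]$ it is equivalent to Hilbert's tenth problem
for $\QQ$.
\item If the Bruhat permutation of an integer matrix avoids $45312$, then a
decomposition with the least common denominator can be found in polynomial time
(Theorem~\ref{alg}). If instead we forbid any one pattern that is not contained in
$45312$, the existence of an integral decomposition is NP-complete
(Theorem~\ref{dich}).
\item For integer matrices of order $n$ with entries $0,\pm1$, the denominators of
\cite{Ma13} have $O(n\log n)$ bits. Unless ${\rm P}={\rm NP}$, no polynomial time
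algorithm guarantees fewer than $n^{1-\varepsilon}$ bits for a fixed $\varepsilon>0$,
even on the matrices that need no denominators at all (Theorem~\ref{gap}).
\end{enumerate}

The exact triangular decompositions of \cite{Ma13} form a special class of the
decompositions (1). We show that for this class, too, the problem over $\ZZ$ is
NP-complete (Theorem~\ref{etd}).

\section{Denominators of a Bruhat decomposition}

Let $F$ be the field of fractions of $R$ and let $A\in R^{n\times n'}$ have rank $r$.
A matrix over $F$ is called integral if its entries lie in $R$. A nonzero vector
{\em begins} at the position of its first nonzero entry, which is its {\em leading
entry}. We denote unit columns by $e_i$ and a column of ones by $\one$.

\begin{definition}
An {\em echelon factorization} of $A$ is an equality
$$
A=XY=\sum_{p=1}^r \ell_pu_p
$$
over $F$, where the columns $\ell_p$ of $X$ begin at positions $i_1<\dots<i_r$ and the
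rows $u_p$ of $Y$ begin at distinct positions $j_1,\ldots,j_r$. The pairs $(i_p,j_p)$
are the {\em pivots} and the matrices $\ell_pu_p$ are the {\em terms}. The
factorization is {\em integral} if $X$ and $Y$ are integral.
\end{definition}

\begin{definition}
A nonzero $c\in R$ is a {\em common denominator} of $A$ if there is a decomposition
(1) in which every $d_p$ divides $c$.
\end{definition}

The element $c$ is a common denominator if and only if $cA$ has an integral echelon
factorization. Indeed, if $d_p^{-1}$ stands at $(i_p,j_p)$ in (1), then
$cA=\sum_p (c/d_p)L_{*,i_p}U_{j_p,*}$. Conversely, given an integral echelon
factorization of $cA$, we put $\ell_p$ in column $i_p$ of $I_n$, put $u_p$ in row $j_p$
of $I_{n'}$, and take $d_p=c$.

An {\em elimination step} at a nonzero entry $a_{ij}$ subtracts from $A$ the term
$A_{*,j}A_{i,*}/a_{ij}$. If we always choose the leading entry of the first nonzero
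row, the subtracted terms form an echelon factorization. Let $\alpha^p$ be the minor
of $A$ on the first $p$ pivots, and $\alpha^0=1$. By the Sylvester identity, the
$p$-th term is a column of minors of $A$ times a row of minors of $A$, divided by
$\alpha^{p-1}\alpha^p$ (see \cite{Ba,Ma13}).

We write $p\prec q$ if $i_p<i_q$ and $j_p>j_q$. This is a partial order. Let $\cG$ be
the group of invertible $r\times r$ matrices $G$ over $F$ with $G_{qp}=0$ unless
$p\preceq q$. The following fact is classical; compare \cite{DPS}.

\begin{lemma}[Freedom of the factors]\label{free}
The pivots depend only on $A$. If $A=XY$ is one echelon factorization, then the
echelon factorizations of $A$ are exactly $(XG)(G^{-1}Y)$, $G\in\cG$. In particular,
the product of the leading entries of $\ell_p$ and $u_p$ depends only on $A$ and $p$.
\end{lemma}

\begin{proof}
Vectors which begin at distinct positions are linearly independent. So the rank of
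each upper left block of $A$ is the number of pivots in it, and this determines the
pivots. Two factorizations with $r$ terms differ by some $G\in GL_r(F)$. The columns
of $XG$ begin at $i_1,\ldots,i_r$ if and only if $G_{qp}=0$ for $i_q<i_p$. The rows of
$G^{-1}Y$ begin at $j_1,\ldots,j_r$ if and only if $(G^{-1})_{qp}=0$ for $j_p<j_q$. The
last condition says that $G^{-1}$ is triangular in a certain ordering of the indices,
so it is equivalent to the same condition on $G$. \qed
\end{proof}

The {\em Bruhat permutation} $w(A)$ is the permutation of $1,\ldots,r$ whose entries
are in the same relative order as $j_1,\ldots,j_r$. A permutation {\em contains} the
pattern $\sigma$ if it has a subsequence in the same relative order as $\sigma$.
Otherwise it {\em avoids} $\sigma$.

\begin{lemma}[Least common denominator]
If $R$ is a principal ideal domain, then the common denominators of $A$ are the
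nonzero multiples of one element $\delta(A)$.
\end{lemma}

\begin{proof}
It suffices to show that the greatest common divisor $c$ of two common denominators
$c_1,c_2$ is a common denominator. Fix an echelon factorization $cA=XY$. In the
localization $R_\pi$ at a prime $\pi$, the element $c$ is a unit multiple of $c_1$ or
of $c_2$. So there is $G_\pi\in\cG$ such that $XG_\pi$ and $G_\pi^{-1}Y$ have entries in
$R_\pi$. We can take $G_\pi=I$ for all but finitely many $\pi$. Then the lattice
$\bigcap_\pi G_\pi R_\pi^r$ has the localizations $G_\pi R_\pi^r$.

For each $p$ consider the vectors of this lattice supported on $\{q: q\succeq p\}$.
Their $p$-th coordinates form a fractional ideal with localizations
$(G_\pi)_{pp}R_\pi$. Choose such a vector whose $p$-th coordinate generates the ideal,
and make it the $p$-th column of $G\in\cG$. Then $G_\pi^{-1}G$ is a triangular matrix
over $R_\pi$ with units on the diagonal. Hence $XG$ and $G^{-1}Y$ have entries in
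every $R_\pi$, and so they are integral. \qed
\end{proof}

\section{Least denominator algorithm}

Let $R$ be a principal ideal domain. For a subspace $V\subseteq F^N$ and an index $i$,
we denote by ${\bf Gen}(V,i)$ a vector of $V\cap R^N$ whose $i$-th entry generates the
ideal of all $i$-th entries of $V\cap R^N$.
\medskip

\noindent {\it Input:} a matrix $A$ over $R$ such that $w(A)$ avoids $45312$.

\noindent {\it Output:} $\delta=\delta(A)$ and an integral echelon factorization of
$\delta A$.
\medskip

\noindent 1. Compute an echelon factorization $A=XY$ by elimination. Let $V_p$ be the
span of the $\ell_q$ with $q\succeq p$, and $W_p$ the span of the $u_q$ with
$q\preceq p$.
\smallskip

\noindent 2. Let $S$ be the set of those $p$ for which $\{q:q\succeq p\}$ is a chain,
and let $T$ be its complement. Group the terms accordingly: $A=X_TY_T+X_SY_S$.
\smallskip

\noindent 3.1. Replace $\ell_p$ by ${\bf Gen}(V_p,i_p)$ for all $p\in S$, and change
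$Y_S$ so that the product $X_SY_S$ is preserved.

\noindent 3.2. Replace $u_p$ by ${\bf Gen}(W_p,j_p)$ for all $p\in T$, and change
$X_T$ so that the product $X_TY_T$ is preserved.
\smallskip

\noindent 4. Let $\mathcal V$ be the $F$-space of all triples
$$
(c,\ \ cX_T+X_SZ,\ \ cY_S-ZY_T), \eqno(2)
$$
where $c\in F$ and $Z=(Z_{qp})_{q\in S,\,p\in T}$ satisfies $Z_{qp}=0$ unless
$p\prec q$. Regard the triples as vectors with first entry $c$, and compute
$(\delta,\widetilde X,\widetilde Y)={\bf Gen}({\mathcal V},1)$.
\smallskip

\noindent 5. {\it Result:} $\ \delta A=\widetilde XY_T+X_S\widetilde Y$.

\section{Correctness of the least denominator algorithm}

\begin{theorem}[Permutations avoiding $45312$]\label{alg}
If $R$ is a principal ideal domain and $w(A)$ avoids $45312$, the algorithm is
correct. For $R=\ZZ$ it runs in polynomial time.
\end{theorem}

\begin{proof}
The set $S$ is closed upwards for $\prec$, and $T$ is closed downwards. Above any
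$p\in T$ there are two incomparable elements. If there were also two incomparable
elements below $p$, these five pivots would form the pattern $45312$. Hence
$\{q:q\preceq p\}$ is a chain for every $p\in T$.

Step 3 applies a matrix of $\cG$ which is block diagonal for the partition $(T,S)$.
So it gives an echelon factorization, with the same spaces $V_p$ and $W_p$. After
this step,
$$
V_p\cap R^n=\bigoplus_{q\succeq p}R\,\ell_q\ \ (p\in S),\qquad
W_p\cap R^{n'}=\bigoplus_{q\preceq p}R\,u_q\ \ (p\in T). \eqno(3)
$$
Indeed, let $p\in S$ and $v\in V_p\cap R^n$. By subtracting an $R$-multiple of
$\ell_p$ we make the $i_p$-th entry of $v$ zero. The difference lies in $V_{p'}$, where
$p'$ is the next element of the chain above $p$, or is zero if there is no such
element. The first equality follows by induction, and the second is symmetric.

In the block order $(T,S)$, the elements of $\cG$ are the products
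$$
G=\begin{pmatrix}I&0\\ Z&I\end{pmatrix}\begin{pmatrix}G_T&0\\0&G_S\end{pmatrix},
$$
with $Z$ as in step 4 and the second factor in $\cG$. We apply Lemma~\ref{free} to
$cA=(cX_T)Y_T+X_S(cY_S)$, where $0\ne c\in R$. The echelon factorizations of $cA$ have
the blocks
$$
(cX_T+X_SZ)G_T,\qquad X_SG_S,\qquad G_T^{-1}Y_T,\qquad G_S^{-1}(cY_S-ZY_T). \eqno(4)
$$
If the triple (2) is integral, then (4) is integral for $G_T=I$, $G_S=I$. Conversely,
let (4) be integral. By (3), the second and third blocks show that $G_S$ and
$G_T^{-1}$ are integral. We multiply the first block on the right by $G_T^{-1}$ and
the fourth on the left by $G_S$, and find that (2) is integral. Thus the common
denominators are exactly the nonzero first entries of the integral vectors of
$\mathcal V$. This proves correctness.

Over $\ZZ$, a basis of $V\cap\ZZ^N$ is found in polynomial time by means of the Hermite
form \cite{KB}, and ${\bf Gen}$ then needs one extended gcd computation. All calls in
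step 3 use the spaces of step 1, so their outputs have polynomial size. Step 4 is
one more call. \qed
\end{proof}

\section{Universality of integral decompositions}

By introducing new unknowns, any finite polynomial system over $R$ can be put in the
form
$$
\Sigma:\quad f_s(x)\,g_s(x)=h_s(x),\quad s=1,\ldots,M, \eqno(5)
$$
where $f_s,g_s,h_s\in R[x_1,\ldots,x_N]$ have degree at most one.

\begin{theorem}[Main theorem]\label{main}
Let $R$ be a commutative domain, $0\ne t\in R$, and let $\Sigma$ be a system (5). There
is an explicit nonsingular matrix $A_\Sigma(t)$ over $R$ of order $13N+5M+4$, whose
Bruhat permutation avoids $4321$ and $4231$, with the following properties.

\noindent $(\alpha)$ $A_\Sigma(t)$ has an integral Bruhat decomposition if and only if
$\Sigma$ has a solution in $R/tR$.

\noindent $(\beta)$ If $c$ is a common denominator of $A_\Sigma(t)$, then there is
$x\in(c^{-1}R)^N$ such that $f_s(x)g_s(x)-h_s(x)\in tc^{-3}R$ for all $s$.
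\end{theorem}

We first treat the bilinear equation
$$
V(\Phi+\Lambda\Psi)=\Gamma. \eqno(6)
$$
Here $\Phi,\Psi\in R^{m\times k}$ and $\Gamma\in R^{2\times k}$ are given. The unknowns
are $\Lambda=\diag(\lambda_1,\ldots,\lambda_m)$ and a $2\times m$ matrix $V$ with
columns $v_q$. Let $\phi_q$ and $\psi_q$ be the rows of $\Phi$ and $\Psi$. We put
$$
K=\begin{pmatrix}0&t^2&1\\0&0&1\\t^2&0&0\end{pmatrix},\quad
E_q=\begin{pmatrix}t\psi_q&0\\0&0\\t\phi_q&t\end{pmatrix},\quad
J_k=\begin{pmatrix}tI_k&\one\\0&1\end{pmatrix},\quad
J=\begin{pmatrix}t&0&0\\0&t&0\\1&1&1\end{pmatrix},
$$
$$
B=\begin{pmatrix}K&&&E_1\\&\ddots&&\vdots\\&&K&E_m\\&&&J_k\end{pmatrix},\quad
C=\begin{pmatrix}0_{2\times 3m}&\Gamma&0_{2\times1}\\0&0&0\end{pmatrix},\quad
A=\begin{pmatrix}0&B\\J&C\end{pmatrix}. \eqno(7)
$$
The matrix $C$ has three rows. The matrix $A$ has order $3m+k+4$ and determinant
$\pm t^{4m+k+2}$.

\begin{lemma}[Bilinear equations]\label{bil}
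For the matrix $A$ of (7), the permutation $w(A)$ avoids $4321$ and $4231$, and the
following statements hold.

\noindent {\rm(a)} If (6) holds modulo $t$ for some $V,\Lambda$ over $R$, then $A$ has an
integral Bruhat decomposition.

\noindent {\rm(b)} If $c$ is a common denominator of $A$, then (6) holds modulo
$tc^{-1}R$ for some $V,\Lambda$ with entries in $c^{-1}R$.
\end{lemma}

\begin{proof}
Let
$$
X(\Lambda)=\diag(X_1,\ldots,X_m,I_{k+1}),\qquad
X_q=\begin{pmatrix}1&0&0\\0&1&0\\-\lambda_q&\lambda_q&t\end{pmatrix}.
$$
Let $Y(\Lambda)$ be obtained from $B$ by replacing each pair of blocks $(K\mid E_q)$ by
$$
\left(\begin{array}{ccc|cc}0&t^2&1&t\psi_q&0\\0&0&1&0&0\\
t&\ t\lambda_q\ &0\ &\ \phi_q+\lambda_q\psi_q\ &1\end{array}\right).
$$
Multiplication gives $B=X(\Lambda)Y(\Lambda)$, and this is an echelon factorization.
Its only comparable pairs of pivots are $3q-2\prec3q$ and $3q-1\prec3q$.

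For any echelon factorization $B=XY$ and any $Q,Z$ over $F$ with $C=QY+JZ$, we have the
echelon factorization
$$
A=\begin{pmatrix}X&0\\Q&J\end{pmatrix}\begin{pmatrix}0&Y\\I_3&Z\end{pmatrix}. \eqno(8)
$$
Such $Q,Z$ exist since $J$ is nonsingular. So $w(A)$ consists of $w(B)$, increased by
$3$, followed by $1,2,3$. In an occurrence of $4321$ or $4231$, each of the first three
entries is followed by a smaller one, so these three come from $w(B)$. The first of
them exceeds the other two. But in $w(B)$ each entry is followed by at most one
smaller entry. Hence both patterns are avoided.

(a) Take $X=X(\Lambda)$ and $Y=Y(\Lambda)$. Let $Q_0$ be the $2\times(3m+k+1)$ matrix with
$v_q$ in column $3q$, with $-\sum_q v_q$ in the last column, and with zeros elsewhere.
Then $Q_0Y\equiv(0,\ V(\Phi+\Lambda\Psi),\ 0)$ modulo $t$. So
$(0,\ \Gamma,\ 0)=Q_0Y+tZ_0$ with $Z_0$ integral. The matrices
$$
Q=\begin{pmatrix}Q_0\\0\end{pmatrix},\qquad Z=\begin{pmatrix}Z_0\\-\one^TZ_0\end{pmatrix}
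$$
satisfy $C=QY+JZ$, and (8) is integral.

(b) The matrix $A$ has an echelon factorization in which all terms $\ell_pu_p$ have
entries in $c^{-1}R$. We may rescale $\ell_p$ and $u_p$ by mutually inverse elements of
$F$, since this does not change the terms. The left factor is lower triangular and
nonsingular. Because of the zero block of $A$, the factorization has the shape
$$
A=\begin{pmatrix}X&0\\Q&X'\end{pmatrix}\begin{pmatrix}0&Y\\Y'&Z\end{pmatrix},
$$
where $B=XY$ and $J=X'Y'$ are echelon factorizations. By Lemma~\ref{free}, after
rescaling we have $X'=J$, $Y'=I_3$ and
$$
X=X(0)(I-\Delta),\qquad Y=(I+\Delta)Y(0).
$$
Here $\Delta$ is supported on the positions $(3q,3q-2)$ and $(3q,3q-1)$, so that
$\Delta^2=0$. Put $\lambda_q=t\Delta_{3q,3q-2}=-X_{3q,3q-2}$. Let $v_q$ consist of the
first two entries of column $3q$ of $Q$.

Every row of $Y$ has an entry $1$: the rows $3q$ have it in the last column, and the
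other rows are rows of $B$. Therefore the entries of $X$ and $Q$ are entries of terms,
and they lie in $c^{-1}R$. In particular this holds for $V$ and $\Lambda$. Every column
of $J$ has an entry $1$, so the entries of $Z$ also lie in $c^{-1}R$.

Now consider $C=QY+JZ$ in the first two rows and in the columns $3m+1,\ldots,3m+k$. In
these columns, row $3q$ of $Y$ is $\phi_q+\lambda_q\psi_q$, and all other rows of $Y$ have
entries in $tR$. The first two rows of $J$ also have entries in $tR$. Hence
$\Gamma\equiv V(\Phi+\Lambda\Psi)$ modulo $tc^{-1}R$. \qed
\end{proof}

It remains to express (5) in the form (6). We encode multiplication by
proportionality of plane vectors. This idea goes back to von Staudt and underlies
Mn\"ev's universality theorem \cite{Mn}.

\begin{proof}[of the main theorem]
We use $m=3N+M$ indices $q$: three indices $i,i',i''$ for each unknown $x_i$ and one
further index $s$ for each equation. Write $y_q=\lambda_qv_q$. For $f=a_0+\sum a_ix_i$
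put
$$
[f]_1=a_0e_1+\sum_i a_iy_i,\qquad [f]_2=a_0e_2+\sum_i a_iy_{i'}.
$$
Consider the $k=4N+2M$ vector equations
$$
v_i=e_1,\quad v_{i'}=e_2,\quad v_{i''}=e_1+e_2,\quad y_{i''}=y_i+y_{i'}, \eqno(9)
$$
$$
v_s=e_1+[g_s]_2,\qquad y_s=[f_s]_1+[h_s]_2. \eqno(10)
$$
Each of them equates an $R$-linear combination of the $v_q$ and $\lambda_qv_q$ to a
constant column. So they are the columns of an equation (6). We define $A_\Sigma(t)$ to
be the corresponding matrix (7).

Let $x\in R^N$ solve $\Sigma$ modulo $t$. Define $v_i,v_{i'},v_{i''}$ by (9), and put
$$
\lambda_i=\lambda_{i'}=\lambda_{i''}=x_i,\qquad \lambda_s=f_s(x),\qquad v_s=(1,g_s(x))^T.
$$
Then (9) and (10) hold modulo $t$, and Lemma~\ref{bil}(a) gives an integral
decomposition.

Now let $c$ be a common denominator. By Lemma~\ref{bil}(b), the equations (9) and (10)
hold modulo $tc^{-1}R$ for some $v_q,\lambda_q$ over $c^{-1}R$. Put $x_i=\lambda_{i''}$.
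Modulo $tc^{-2}R$, the first three equations of (9) give
$$
y_i\equiv\lambda_ie_1,\qquad y_{i'}\equiv\lambda_{i'}e_2,\qquad y_{i''}\equiv x_i(e_1+e_2),
$$
and the fourth then gives $\lambda_i\equiv\lambda_{i'}\equiv x_i$. From (10) we obtain
$$
v_s\equiv(1,g_s(x))^T,\qquad y_s\equiv(f_s(x),h_s(x))^T\pmod{tc^{-2}R}.
$$
The entries of $v_s$ and the values $f_s(x),h_s(x)$ lie in $c^{-1}R$. Replacing first
$y_s$ and then $v_s$ in the determinant, we get
$$
0=\det(v_s,y_s)\equiv h_s(x)-f_s(x)g_s(x)\pmod{tc^{-3}R}.
$$
This proves $(\beta)$. Its case $c=1$ completes the proof of $(\alpha)$. \qed
\end{proof}

\section{Complexity}

We denote by ${\bf IB}(R)$ the problem of deciding whether a matrix over $R$ has an
integral Bruhat decomposition. The size of an integer is its bit length, and the size
of an element of $\QQ[t]$ is its degree.

\begin{lemma}[Small factors]\label{small}
Let $R=\ZZ$ or $\QQ[t]$. If $A$ has an integral echelon factorization, then it has one
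whose entries have size bounded by a fixed polynomial in the dimensions of $A$ and the
largest size of its entries. In particular, ${\bf IB}(\ZZ)$ is in NP.
\end{lemma}

\begin{proof}
Complete the given factorization by unit vectors to a decomposition (1) with all
$d_p=1$. Then $\det L\det U=\pm\alpha^r$, the minor of $A$ on all the pivots. Write
$L=HL_1$ and $U=U_1H'$, where $H$ and $H'$ are lower and upper triangular Hermite forms,
and $L_1$ and $U_1$ are triangular and invertible over $R$. The diagonal entries of $H$
and $H'$ divide $\alpha^r$, and their other entries are reduced modulo diagonal entries.
So $H$, $H'$ and the integral matrix
$$
A_1=H^{-1}AH'^{-1}=L_1DU_1
$$
have entries of polynomial size. Apply to $A_1$ the elimination of Section 2. By the
last statement of Lemma~\ref{free}, it divides only by units. So it gives an integral
echelon factorization $A_1=X_1Y_1$ whose entries are minors of $A_1$ up to units. Now
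take $A=(HX_1)(Y_1H')$. \qed
\end{proof}

\begin{consequence}[Polynomial matrices]
The problem ${\bf IB}(\ZZ[t])$ is undecidable, even for nonsingular matrices with
entries of degree at most two. For every field $\KK$, the problem
${\bf IB}(\KK[z,t])$ is undecidable for inputs with coefficients in the prime field.
The problem ${\bf IB}(\QQ[t])$ is equivalent to Hilbert's tenth problem over $\QQ$.
\end{consequence}

\begin{proof}
Apply Theorem~\ref{main}$(\alpha)$ with the indeterminate $t$. The ring $R/tR$ is $\ZZ$,
$\KK[z]$ or $\QQ$. Solvability of polynomial equations is undecidable in $\ZZ$
\cite{Mat}, and in $\KK[z]$ for coefficients in the image of $\ZZ[z]$ \cite{De78,De79}.

For the converse over $\QQ[t]$, compute the pivots of $A$. Take $\ell_p$ and $u_p$ with
zeros before the positions $i_p$ and $j_p$, and with unknown polynomials of the degree
given by Lemma~\ref{small} elsewhere. Then $A=XY$ is a polynomial system over $\QQ$.
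Any solution is an echelon factorization, because the product of the entries at the
positions $i_p$ and $j_p$ over all $p$ is $\pm\alpha^r\ne0$. \qed
\end{proof}

A negative solution of Hilbert's tenth problem over $\QQ$ is given in the recent
preprints \cite{OA,BB}. Granting it, ${\bf IB}(\QQ[t])$ is undecidable, although $\QQ[t]$
is a Euclidean domain. We do not use these preprints elsewhere.

For $R=\ZZ$ we use the systems
$$
x_i\cdot x_i=x_i\ \ (1\le i\le N),\qquad (x_i+x_j+x_l)\cdot1=1, \eqno(11)
$$
where $\{i,j,l\}$ runs over a given list of triples of distinct indices. Their
solvability in $\{0,1\}$ is the NP-complete positive one-in-three satisfiability
problem \cite{Sch,GJ}. It is equivalent to their solvability modulo $4$.

\begin{theorem}[Hardness of approximation]\label{gap}
Fix $0<\varepsilon<1$. For nonsingular integer matrices $A$ of order $n$ with entries
$0,\pm1$, it is NP-hard to distinguish the following two cases:

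\noindent {\rm(a)} $A$ has an integral Bruhat decomposition;

\noindent {\rm(b)} every decomposition (1) of $A$ has a denominator with
$|d_p|\ge2^{n^{1-\varepsilon}}$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be a system (11), and let $n_0$ be the order of $A_\Sigma$. Put
$\kappa=(9n_0^2)^{\lceil1/\varepsilon\rceil}$ and $A_0=A_\Sigma(2^{3\kappa})$. If $\Sigma$ is
solvable in $\{0,1\}$, then $A_0$ has an integral decomposition.

Suppose that some common denominator of $A_0$ is not divisible by $2^\kappa$. By
Theorem~\ref{main}$(\beta)$, there is a rational vector $x$ at which every equation of
(11) holds with an error of $2$-adic valuation at least $3$. Then each $x_i$ is a
$2$-adic integer congruent to $0$ or $1$ modulo $8$, and these residues solve $\Sigma$.
So if $\Sigma$ is unsolvable, $2^\kappa$ divides every common denominator of $A_0$.

We remove the large entries by the standard device of a Schur complement. Every
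nonzero entry of $A_0$ is $\pm2^e$ with $0\le e\le6\kappa$. For such an entry at $(i,j)$,
take the lower triangular block of order $e+2$ with $1$ on the diagonal and $-1$
everywhere below it. The lower left entry of its inverse is $2^e$. Let $W$ be the
direct sum of these blocks. For each block, let $C_1$ have the entry $1$ in column $j$
of the first row of the block, and let $C_2$ have the entry $\mp1$ in row $i$ of the last
column of the block. All other entries of $C_1$ and $C_2$ are zero. Then
$A_0=-C_2W^{-1}C_1$, and we put
$$
A=\begin{pmatrix}W&C_1\\C_2&0\end{pmatrix}
=\begin{pmatrix}W\\C_2\end{pmatrix}\begin{pmatrix}I&\ W^{-1}C_1\end{pmatrix}
+\begin{pmatrix}0&0\\0&A_0\end{pmatrix}.
$$
The first summand has integral factors. Its pivots lie on the diagonal and are
incomparable with all other pivots. By Lemma~\ref{free}, $A$ and $A_0$ have the same
common denominators.

The least common multiple of the $d_p$ in (1) is a common denominator. So in the
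unsolvable case $2^\kappa$ divides some $d_p$. Finally,
$n\le n_0+n_0^2(6\kappa+2)\le9n_0^2\kappa\le\kappa^{1+\varepsilon}$. Thus the reduction is
polynomial and $\kappa\ge n^{1-\varepsilon}$. \qed
\end{proof}

For the same matrices, Hadamard's inequality gives $|\alpha^{p-1}\alpha^p|\le n^n$. So the
exponent $1-\varepsilon$ cannot be replaced by any constant greater than $1$.

To settle all forbidden patterns we need a second hard family. It is built with an
operation that forces a leading entry to be a unit.

\begin{lemma}[Doubling of a pivot]\label{dbl}
Let $(i,j)$ be the $p$-th pivot of a matrix $A$ over $R$. Form $A^+$ by inserting a row
$i'$ just after row $i$ and a column $j'$ just after column $j$, with $1$ at $(i',j)$ and
$(i',j')$ and zeros elsewhere. The pivots of $A^+$ are those of $A$ and $(i',j')$. The
matrix $A^+$ has an integral echelon factorization if and only if $A$ has one in which
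$u_p$ has leading entry $1$. In both directions, the leading entries belonging to the
other pivots of $A$ can be kept.
\end{lemma}

\begin{proof}
Take an echelon factorization of $A$ over $F$ with $u_p(j)=1$, and extend its vectors by
zeros. Then
$$
A^+=\sum_{q\ne p}\ell_qu_q+(\ell_p+e_{i'})u_p+e_{i'}\bigl(e_j^T+e_{j'}^T-u_p\bigr) \eqno(12)
$$
is an echelon factorization. This determines the pivots and proves the ``if'' part.

Conversely, let $A^+=\sum\ell'_qu'_q$ be integral, and denote the new pivot by $p'$. The
pivots $p$ and $p'$ are incomparable. Comparing with (12) by Lemma~\ref{free}, we get
$\ell'_p(i')=G_{pp}$ and $u'_p(j)=G_{pp}^{-1}$, and also $\ell'_{p'}(i')u'_{p'}(j')=1$. After
rescaling by units we have $u'_p(j)=u'_{p'}(j')=1$. Column $j'$ of $A^+$ gives
$e_{i'}=\sum_qu'_q(j')\ell'_q$. Therefore
$$
A^+=\sum_{q\ne p'}\ell'_q\bigl(u'_q-u'_q(j')u'_{p'}\bigr)+e_{i'}u'_{p'}.
$$
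If $q\ne p'$ and $u'_q(j')\ne0$, then $u'_q$ begins before $j'$. So the subtractions do not
affect leading entries. It remains to delete row $i'$ and column $j'$. \qed
\end{proof}

The transposed operation forces the leading entry of $\ell_p$ to be $1$. We denote by
$\rho_n$ the permutation $(2n-1,2n,\ \ldots,\ 3,4,\ 1,2)$.

\begin{lemma}[Descending pairs]\label{col}
The problem ${\bf IB}(\ZZ)$ is NP-hard for nonsingular matrices whose Bruhat
permutation is one of the $\rho_n$.
\end{lemma}

\begin{proof}
We reduce from $3$-colourability \cite{GJ}. Take a simple graph with vertices
$1,\ldots,d$ and $k\ge1$ edges. For the $s$-th edge $\{i,j\}$, let $P_s\in GL_d(\ZZ)$ have
first row $e_i^T-e_j^T$ and remaining rows $e_l^T$, $l\ne i$. Let $\Theta$ be the
$k\times k$ matrix with $3$ on the diagonal, $1$ on the subdiagonal and zeros elsewhere.
Put
$$
P=\diag(P_1,\ldots,P_k),\qquad B=P(\Theta\otimes I_d)P^{-1}.
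$$
The matrix $B$ is lower triangular, with diagonal blocks $3I_d$ and subdiagonal blocks
$P_sP_{s-1}^{-1}$. We claim that the graph is $3$-colourable if and only if

\smallskip\noindent
$(*)$ $B=XY$ for lower triangular integer matrices $X,Y$ whose diagonal blocks $X_s$ and
$Y_s$ have the diagonals $(1,3,\ldots,3)$ and $(3,1,\ldots,1)$.
\smallskip

Assume $(*)$. Then $X_sY_s=Y_sX_s=3I_d$. Modulo $3$ the matrix $Y_s$ has rank $d-1$, and
its kernel is spanned by the first column $\xi_s$ of $X_s$. We have
$$
P_sP_{s-1}^{-1}=X_{s,s-1}Y_{s-1}+X_sY_{s,s-1}.
$$
Multiplying by $Y_s$ on the left and by $\xi_{s-1}$ on the right gives zero modulo $3$.
Hence $P_sP_{s-1}^{-1}\xi_{s-1}\equiv\pm\xi_s$. So $x=P_1^{-1}\xi_1$ satisfies
$P_sx\equiv\pm\xi_s$ for all $s$. The first entries show that $x_i\not\equiv x_j\pmod 3$ on
every edge.

Conversely, let $x\in\{0,1,2\}^d$ be a proper colouring. We may assume $x_1=1$. Then
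$\Pi=xe_1^T$ and $\Pi'=I_d-\Pi$ are complementary integer projections, and $B=X'Y'$ with
$$
X'=P(I_k\otimes\Pi+\Theta\otimes\Pi'),\qquad Y'=(\Theta\otimes\Pi+I_k\otimes\Pi')P^{-1}.
$$
The matrix $X'$ is block lower triangular. The columns of its diagonal block
$P_s(\Pi+3\Pi')$ generate the lattice $\ZZ P_sx+3\ZZ^d$. The first entry of $P_sx$ is prime
to $3$, so this lattice has a basis $\xi_s,3e_2,\ldots,3e_d$ with $\xi_s(1)=1$. Let $W$ be
the block diagonal unimodular matrix that passes to these bases. Then $X=X'W$ and
$Y=W^{-1}Y'=X^{-1}B$ satisfy $(*)$. The claim is proved.

Now reverse the order of the columns of $B$. The new matrix has its pivots on the
secondary diagonal, and its echelon factorizations correspond to the factorizations
of $B$ into two lower triangular matrices. Since $X_{pp}Y_{pp}=3$, the condition $(*)$
prescribes at each pivot that one specified leading entry equals $1$. Apply
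Lemma~\ref{dbl} or its transpose once at each of the $kd$ pivots. The resulting matrix
has Bruhat permutation $\rho_{kd}$, and it has an integral decomposition if and only if
$(*)$ holds. \qed
\end{proof}

\begin{theorem}[Dichotomy]\label{dich}
Fix a permutation $\sigma$. For integer matrices whose Bruhat permutation avoids
$\sigma$, the problem ${\bf IB}(\ZZ)$ is solvable in polynomial time if $\sigma$ is
contained in $45312$. Otherwise it is NP-complete, even for nonsingular matrices.
\end{theorem}

\begin{proof}
If $\sigma$ is contained in $45312$, then a permutation avoiding $\sigma$ avoids $45312$,
and Theorem~\ref{alg} applies. In all cases the problem is in NP by Lemma~\ref{small}.

If $\sigma$ contains $4321$ or $4231$, hardness is given by the matrices $A_\Sigma(4)$ for
the systems (11). If $\sigma$ is contained in no $\rho_n$, it is given by Lemma~\ref{col}.

In the remaining case $\sigma$ is contained in some $\rho_n$. So it consists of increasing
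runs of length one or two, each run lying entirely above the next. As $\sigma$ avoids
$4321$, there are at most three runs. As it avoids $4231$, the middle one of three runs
has length one. Hence $\sigma$ is contained in $45312$. \qed
\end{proof}

\section{Exact triangular decompositions without denominators}

An exact triangular decomposition \cite{Ma13} is a product $A=PLDUQ$ with permutation
matrices $P,Q$ and $D=\diag(d_1^{-1},\ldots,d_r^{-1},0,\ldots,0)$. Both $L$ and $PLP^T$ are
required to be lower triangular, and both $U$ and $Q^TUQ$ upper triangular, all of them
nonsingular and integral. For nonsingular $A$, this is a decomposition (1) together
with an ordering of its terms in which each term vanishes in the rows and columns of
the earlier pivots. The terms are then those subtracted by elimination steps at the
pivots in this order. So only finitely many choices of terms remain.

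\begin{theorem}[Choice of the pivot order]\label{etd}
It is NP-complete to decide whether a nonsingular integer matrix has an exact
triangular decomposition with $D=I$.
\end{theorem}

\begin{proof}
The order of the pivots is a certificate. It determines the terms in polynomial time,
and an integer matrix of rank one is the product of an integer column and an integer
row.

For hardness we reduce from the subset sum problem \cite{GJ}, with positive integers
$a=(a_1,\ldots,a_N)$ and target $b$. Put $t=1+b+\sum a_s$ and
$$
B=\begin{pmatrix}tI_N&\ t\one\ &\ t\one\ &0\\0&t&0&1\\0&0&t&-1\\a&b&b&1\end{pmatrix}.
$$
Let $A$ be $B$ with its first $N+2$ rows in reverse order. We keep the row labels of $B$.
The upper left block of order $N+2$ of $A$ has $t$ on its secondary diagonal and zeros
above it, and $\det B=t^{N+2}$. So the pivots of $A$ are the diagonal positions of $B$.

Consider an exact triangular decomposition with $D=I$. Let $S\subseteq\{1,\ldots,N\}$ be
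the set of pivots that precede all of $N+1,N+2,N+3$. The term of $s\in S$ is
$$
(te_s+a_se_{N+3})(e_s+e_{N+1}+e_{N+2})^T. \eqno(13)
$$
Subtracting these terms clears the rows and columns of $S$ and replaces $b$ by
$b'=b-\sum_{s\in S}a_s$. The next pivot is not $N+3$, because the last column does not
yet begin in the last row. So it is $N+1$ or $N+2$, and its term has $\pm b'/t$ in the
lower right corner. Since $|b'|<t$, we get $b'=0$.

Conversely, let $\sum_{s\in S}a_s=b$. Let $\bar S=\{1,\ldots,N\}\setminus S$ and
$v=\sum_{s\in\bar S}e_s$. Take the terms (13) for $s\in S$, then
$$
(e_{N+1}+v)(te_{N+1}+e_{N+3})^T,\qquad (e_{N+2}+v)(te_{N+2}-e_{N+3})^T,
$$
then $(te_s+a_se_{N+3})e_s^T$ for $s\in\bar S$, and finally $e_{N+3}e_{N+3}^T$. Their sum
is $B$. In the row order of $A$ they form an integral echelon factorization, and each of
them vanishes in the rows and columns of the earlier pivots. \qed
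\end{proof}

\section{Conclusion}

A Bruhat decomposition in a domain always exists, but removing its denominators can be
as hard as solving polynomial equations modulo an element of the domain. Over a
principal ideal domain the problem is linear when the Bruhat permutation avoids
$45312$. Over $\ZZ$, unless ${\rm P}={\rm NP}$, the patterns contained in $45312$ are the
only single patterns whose exclusion makes it polynomial.

\section{Example}

The following integer matrix has Bruhat permutation $3412$ and an integral Bruhat
decomposition:
$$
\begin{pmatrix}0&0&2&1\\0&0&0&1\\3&0&1&0\\1&1&0&0\end{pmatrix}=
\begin{pmatrix}1&0&0&0\\0&1&0&0\\-1&1&3&0\\0&0&1&1\end{pmatrix}
\begin{pmatrix}0&0&1&0\\0&0&0&1\\1&0&0&0\\0&1&0&0\end{pmatrix}
\begin{pmatrix}1&0&1&0\\0&1&-1&0\\0&0&2&1\\0&0&0&1\end{pmatrix}.
$$
So the algorithm of Section 3 returns $\delta=1$ up to sign. An exact triangular
decomposition must start at the pivot $(1,3)$ or $(3,1)$. Its first term then has the
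entry $1/2$ at $(3,4)$ or the entry $1/3$ at $(4,3)$. Cancelling common factors does not
change the terms, so it cannot remove these denominators.

\end{document}
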